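# Sequential Bayesian Learning with a Self-Interested Coordinator: Exact Solution of the Binary Symmetric Model and Extensions

Claude

*Autonomous unpublished manuscript*

## Abstract

Agents who learn from their predecessors' actions may stop using their own signals. To counter this, Wei and Anastasopoulos introduced a for-profit coordinator who collects the signals and sells recommendations. They reduced his revenue maximization to a dynamic program over probability distributions on the integers, which they left unsolved.

We solve this problem. In their model, with two equally likely states and binary symmetric signals of crossover probability $p$, it is optimal to recommend the majority report and to repeat the last action at a tie. This holds for every finite horizon and every discount factor $\delta$, among all mechanisms with voluntary participation and public actions. The optimal discounted revenue is $\frac{1-2p}{2}\big[(1-4\delta^2p(1-p))^{-1/2}-1\big]$, and every mechanism that earns it induces the same efficient actions. We also find the optimum for two families of environments with many states. For agents who want to match a binary state, with any full-support prior and finite full-support signals, we determine the optimal revenue up to an error linear in the signal strength. With any finite state and action sets, we determine it up to an error that vanishes as signals of a fixed shape, which distinguish the states, become weak.

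## I. Introduction

In sequential social learning, each agent receives a private signal about an unknown state, observes what earlier agents did, and then acts. Once the observed actions outweigh a single signal, she copies them and her own signal is lost. Such an *information cascade* can fix the community on a wrong action forever [2], [3], [4].

Wei and Anastasopoulos [1] asked whether a self-interested *coordinator* can repair this failure. He has no information of his own. He charges an entrance fee, hears the agent's report, and recommends an action, which later agents then observe for free. Their main result [1, Theorems 2 and 3] is that an optimal mechanism can be found from a Markov decision process whose state is the public belief about the sum of the reports. They regard this program as prohibitively complex beyond short horizons. They therefore analyze a suboptimal mechanism, called NSII ("no switch if indifference").

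Two questions remain. How much can the coordinator earn? And must he give bad advice to earn it, since good advice today informs tomorrow's customers?

We answer both without running the dynamic program. An agent can always refuse to pay and copy her predecessor, and this gives an upper bound on revenue. The bound is met when advice is efficient and copying is always the best outside option. In the model of [1], one tie-breaking rule secures both properties.

### A. Specific Contributions

- We bound the revenue in every equilibrium of every mechanism with voluntary participation and public actions. For the mechanisms of [1], we give an exact formula for the shortfall (Theorem 1).
- Our main result solves the model of [1] (Theorem 2). The optimal recommendations depend only on the sum of the reports and the last action. They use neither the public belief, nor $p$, nor the horizon or discount factor. Fees and revenue are explicit, and under discounting the optimal actions are unique.
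- The same mechanism is optimal when agents want to match one of many states, for the $K$-ary symmetric channel and for a family that includes geometric noise on ordered states. Here the prior is uniform or, for the first family, lies on a specified lattice (Theorem 3).
- For matching a binary state, we characterize the priors and channels for which the discounted bound is tight. We also show that its error is at most linear in the signal strength (Theorem 4). For general finite state and action sets, the bound is asymptotically tight for weak signals of a fixed shape that distinguish the states (Theorem 5).
- In the discounted model of [1], NSII earns less than two thirds of the optimal revenue for all $p$ and $\delta$ (Proposition 1).

### B. Related Literature

The model and the profit-maximizing fee come from [1]. So does the majority rule with ties resolved by the last action, which NSII applies during cascades. What is new is that using this rule at all times is optimal.

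The closest later work is by Kuwahara and Sugano [5]. Their seller knows the state, and their buyers have private stakes but no private signals. They show by an imitation argument that the value of information sold today equals the value lost tomorrow, and they derive optimal posted prices. They also construct fees that are paid only when the information changes the decision. Theorem 1 uses the same accounting, and statement 4 of Theorem 2 uses a similar fee. In our setting the seller must elicit his information, and a buyer's own signal may let her do better than imitation. Their identity then acquires an extra term, and most of our work goes into controlling it.

Imitation arguments go back to the improvement principle in social learning [6], [7]. Admati and Pfleiderer [8] study a seller whose information leaks through prices. Sato and Shimizu [9] study the sale of the action history, which is free in our model. The second family in Theorem 3 rests on the known link between majority rule and medians in median graphs [10].

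Section II gives the model and Section III the upper bound. Section IV presents the optimal mechanism, and Section V treats general priors and signals. Section VI compares the optimum with NSII, and Section VII concludes. Longer proofs are in the Appendix.

## II. Model

### A. The Learning Environment

The sets of states $\mathcal W$, actions $\mathcal A$ and signals $\mathcal Y$ are finite. The state $W$ has a full-support prior $\mu_0$. Given $W=w$, the signals $Y_1,Y_2,\dots$ are i.i.d. with law $Q(\cdot|w)>0$. Agent $t$ observes $Y_t$ and the past actions $A^{t-1}=(A_1,\dots,A_{t-1})$. She chooses $A_t$ and receives $u(W,A_t)\in[0,1]$ minus her payment.

The utility is *matching* if $\mathcal A=\mathcal W$ and $u(w,a)=1\{a=w\}$. The setting of [1], which we call the *BHW environment* after [2], has matching utility, $\mathcal W=\mathcal Y=\{\pm1\}$, a uniform prior, and $Q(-w|w)=p\in(0,1/2)$. There we write $\bar p=1-p$ and $\theta=1-2p$.

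For a belief $\mu$, let $u(\mu,a)=\sum_w\mu(w)u(w,a)$ and
$$U(\mu)=\max_a u(\mu,a),\qquad v(\mu)=\sum_y\max_a\sum_w\mu(w)Q(y|w)u(w,a).$$
Thus $v(\mu)$ is the value of acting on $\mu$ and one fresh signal. The function $v$ is convex and $v\ge U$. The *cascade set*
$$\mathcal C_a=\{\mu: v(\mu)=u(\mu,a)\}$$
consists of the beliefs at which $a$ is optimal after every signal. It is convex.

Let $q_t$ be the law of $W$ given $Y^t$, and let the *public belief* $\mu_t$ be its law given $A^t$. The first-best utility of agent $t$ is $\alpha_t=\mathbb E\,U(q_t)$. Note that $\mathbb E\,v(q_t)=\alpha_{t+1}$.

### B. Mechanisms

In [1], agent $t$ decides whether to join before she sees $Y_t$. If she joins, she pays a fee that depends on the public history, privately reports $M_t\in\mathcal Y$, and must follow a recommendation. The recommendation is a possibly random function of the public history and $M^t$. The mechanism is *feasible and profit maximizing* (FPM) if truthful reporting is optimal and the fee is
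$$\mathbb E[u(W,A_t)\mid A^{t-1}]-v(\mu_{t-1}).\tag{1}$$
This fee, which may be negative, makes joining exactly as good as staying out, and all agents join.

We describe FPM mechanisms on the equilibrium path only. Off the path, the coordinator recommends for free the best action given the public belief and the current report. This is truthful and does not affect earlier agents' payoffs.

Our upper bounds cover a larger class.

**Definition 1.** A *general mechanism* is any protocol of messages, disclosures and integrable payments with the following two properties.

1. Agent $t$ may refuse, pay nothing, and choose any action based on $(A^{t-1},Y_t)$. Her strategy does not affect the law of $(W,Y^t,A^{t-1})$.
2. Given $Y^t$, the actions $A^t$ are independent of $(W,Y_{t+1},Y_{t+2},\dots)$.

The second property says that the signals received so far are the only source of information. It implies
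$$\mu_t=\mathbb E[q_t\mid A^t].\tag{2}$$

Fix summable *weights* $1\ge\omega_1\ge\omega_2\ge\dots\ge0$. A finite horizon is the case $\omega_t=1\{t\le T\}$. *Discounting* is the case $\omega_t=\delta^{t-1}$ with $\delta\in(0,1)$. If agent $t$ pays $r_t$ in expectation, the revenue is $R=\sum_t\omega_tr_t$.

Let $R^*$ be the supremum of $R$ over all general mechanisms and their Bayes–Nash equilibria. All our lower bounds are achieved by FPM mechanisms, so our results on $R^*$ also hold for the optimum in the class of [1].

We obtain truthfulness from one observation. Call a recommendation rule *simple* if at each time $t$ it selects one of two options, using only $(A^{t-1},M^{t-1})$ and an independent coin:

- recommend an action that does not depend on $M_t$; or
- recommend an action that is optimal for the posterior computed from $M^t$.

**Lemma 1.** *A simple rule with the fee (1) is an FPM mechanism.*

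*Proof.* Suppose earlier agents were truthful, and condition on $Y^t$, $A^{t-1}$ and the coin. The law of $W$ is then $q_t$. Under the first option the report is irrelevant. Under the second, the truth yields $U(q_t)$, which no action exceeds. The fee does not depend on the report. ∎

## III. An Upper Bound on the Revenue

For $t\ge1$, let $g_t=\mathbb E\,u(W,A_t)$. Define the *inefficiency* and the *leakage* by
$$e_t=\alpha_t-g_t,\qquad \ell_t=\mathbb E\,v(\mu_t)-g_t=\mathbb E\big[v(\mu_t)-u(\mu_t,A_t)\big].$$
Both are nonnegative. The leakage is the amount by which agent $t+1$, acting alone, can outperform agent $t$. We have $e_t=0$ if and only if $A_t$ is almost surely optimal at $q_t$. We have $\ell_t=0$ if and only if $\mu_t\in\mathcal C_{A_t}$ almost surely. Put
$$\bar R=\sum_{t\ge2}\omega_t(\alpha_t-\alpha_{t-1}).$$

**Theorem 1.** *In every equilibrium of a general mechanism,*
$$R\le\bar R-\sum_{t\ge1}(\omega_t-\omega_{t+1})e_t-\sum_{t\ge1}\omega_{t+1}\ell_t,\tag{3}$$
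*with equality for FPM mechanisms. In particular, $R^*\le\bar R$.*

*Proof.* By refusing, agent $t$ can obtain $\mathbb E\,v(\mu_{t-1})$. Hence $r_t\le g_t-\mathbb E\,v(\mu_{t-1})$, with equality under the fee (1). Since $v(\mu_0)=\alpha_1$, this reads
$$r_1\le-e_1,\qquad r_{t+1}\le(\alpha_{t+1}-\alpha_t)-e_{t+1}+e_t-\ell_t .$$
Multiply by the weights and add. The terms on the right are bounded and the weights are summable, so the sum may be rearranged into (3). ∎

It follows that, for all weights, an FPM mechanism satisfies
$$\bar R-R\le\sup_te_t+\sum_t\ell_t.\tag{4}$$

## IV. The Optimal Mechanism

**Definition 2.** Let $A_0$ be an optimal action at $\mu_0$. The *sticky mechanism* recommends $A_{t-1}$ if that action is optimal for the posterior computed from $M^t$. Otherwise it recommends the first optimal action in a fixed order. It charges the fee (1).

By Lemma 1 this is an FPM mechanism, and it has $e_t=0$ for all $t$. It is therefore optimal whenever it has no leakage. We call time $t$ a *switch* if $A_t\ne A_{t-1}$.

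### A. The BHW Environment

Let $S_t=Y_1+\dots+Y_t$. Under truthful reports the sticky mechanism gives
$$A_t=\operatorname{sign}(S_t)\ \text{ if }S_t\ne0,\qquad A_t=A_{t-1}\ \text{ if }S_t=0.\tag{5}$$
Let $C_k=\frac1{k+1}\binom{2k}{k}$ be the Catalan numbers, and put $\pi_k=C_k(p\bar p)^k$.

**Theorem 2.** *The following hold in the BHW environment.*

1. *For all weights, the sticky mechanism is optimal among general mechanisms, and*
$$R^*=\bar R=\frac\theta2\sum_{k\ge1}\omega_{2k+1}\binom{2k}{k}(p\bar p)^k.$$
*Under discounting,*
$$R^*=\frac\theta2\left(\frac1{\sqrt{1-4\delta^2p\bar p}}-1\right).\tag{6}$$
2. *Under discounting, every equilibrium of a general mechanism with revenue $R^*$ satisfies (5) almost surely. In particular, every agent's action is first-best.*
3. *The fee depends only on the length $n$ of the current run of identical actions. It is zero for the first agent and for odd $n$. For $n=2k$ it is $\theta\pi_k/(1-\sum_{j=1}^{k-1}\pi_j)$.*
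4. *The revenue $R^*$ is also earned with no entrance fee, by charging agent $t\ge2$ the amount $\theta$ whenever her recommendation differs from $A_{t-1}$. Joining, reporting truthfully and obeying are then optimal even if she sees her signal before joining and is free to disobey.*

*Proof.* See Appendix A. ∎

NSII also takes efficient actions, but outside cascades it breaks ties by following the current report. This makes ties public. A tie is exactly the event in which the next agent should follow her own signal, so revealing it gives away what the coordinator could have sold.

### B. Extension to Many States

**Theorem 3.** *Let the utility be matching. In each of the following cases, the sticky mechanism earns $R^*=\bar R$ for all weights.*

1. *$\mathcal W=\{1,\dots,K\}$ and $Q(y|w)=c\rho^{1\{y=w\}}$ for $y\in\mathcal W$, where $\rho>1$. Any remaining probability goes to an erasure symbol. Either the prior is uniform and there are no erasures, or $\mu_0(w)\propto\rho^{k_w}$ for integers $k_w$ with a unique maximizer.*
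2. *The prior is uniform, and $\mathcal W=\mathcal Y\subseteq\{\pm1\}^m$ contains the coordinatewise majority of every odd-length list of its points. The channel is $Q(y|w)=c(y)\exp(-d(y,w))$, where $d$ is a Hamming distance with positive coordinate weights.*

*Proof.* See Appendix B. ∎

Case 2 includes a product with $m$ binary attributes, observed through independent binary symmetric channels of different accuracies. It also includes ordered states $1,\dots,K$ observed with additive noise of law proportional to $\rho^{-|z|}$ on $\mathbb Z$, with the result clipped to $[1,K]$. To see this, encode $w$ by the signs of $w-j-\frac12$ for $1\le j<K$. The optimal recommendation is then a running median.

## V. General Priors and Signals

### A. Two States

Let $\mathcal W=\{\pm1\}$ with matching utility, and set
$$L_0=\log\frac{\mu_0(+1)}{\mu_0(-1)},\qquad X(y)=\log\frac{Q(y|+1)}{Q(y|-1)},\qquad\lambda=\max_y|X(y)|.$$
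Assume $\lambda>0$. Define the *signal strength* $\theta=\tanh(\lambda/2)$, which equals $1-2p$ in the BHW environment.

**Theorem 4.** *The following hold in every such environment.*

1. *There is an FPM mechanism with $R\ge\bar R-3\theta$ for all weights.*
2. *Under discounting, $R^*=\bar R$ if and only if all of the following hold: $X$ takes values in $\{0,\pm\lambda\}$; $L_0\in\lambda\mathbb Z$; and $X$ never vanishes if $L_0=0$.*

*Proof.* See Appendix C. ∎

The order $\theta$ in statement 1 cannot be improved. Take the BHW environment and erase each signal with probability $1/2$. Agent 2 can follow her signal when she has one and copy agent 1 otherwise. Since $g_1\le\frac12+\frac\theta4$, this gives $\ell_1\ge(\bar p-g_1)/2\ge\theta/8$. Hence $R^*\le\bar R-\omega_2\theta/8$.

### B. Weak Signals

Now fix any finite $\mathcal W$ and $\mathcal A$, any utility, and any full-support prior. For small $\varepsilon>0$ let
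$$Q_\varepsilon(y|w)=\nu(y)\big(1+\varepsilon\gamma_w(y)\big).$$
Here $\nu$ is a full-support distribution on $\mathcal Y$, and the functions $\gamma_w$ are pairwise distinct with $\sum_y\nu(y)\gamma_w(y)=0$.

**Theorem 5.** *There are numbers $\kappa(\varepsilon)$ tending to $0$ as $\varepsilon\to0$, and an FPM mechanism for each channel $Q_\varepsilon$, such that $R\ge\bar R-\kappa(\varepsilon)$ for all weights.*

*Proof.* See Appendix D. ∎

Uniformity in the weights matters, because $\bar R$ need not be small when the coordinator is patient. For example, (6) tends to $1/\sqrt8$ as $\theta\to0$ with $\delta^2=1-\theta^2$.

These results also limit the harm done by profit seeking. Under discounting, (3) bounds the average welfare loss $(1-\delta)\sum_t\delta^{t-1}e_t$ by $\bar R-R$. Any mechanism at least as profitable as the one in Theorem 4 or 5 therefore loses at most $3\theta$ or $\kappa(\varepsilon)$, respectively, relative to the first best.

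## VI. Numerical Analysis

We return to the BHW environment with discounting. NSII recommends the current report when $\mu_{t-1}(+1)\in[p,\bar p]$. Otherwise it recommends $\operatorname{sign}(S_t)$, or $\operatorname{sign}(S_{t-1})$ at a tie. It charges the fee (1). Let $R^N$ be its revenue, and put
$$\zeta=\delta^2p\bar p,\qquad x=\frac{1-\sqrt{1-4\zeta}}{1+\sqrt{1-4\zeta}}\in(0,1).$$

**Proposition 1.** *The revenues satisfy*
$$R^*=\frac{\theta x}{1-x},\qquad\frac{R^N}{R^*}=\frac{x+x^2}{1+x+x^2}<\frac23 .$$
*Under the sticky mechanism, the agents' discounted welfare net of fees is $(\bar p+\delta R^*)/(1-\delta)$. It exceeds their welfare in the no-coordinator baseline of [1] if and only if $\delta(1+x^2)+x>1$.*

*Proof.* See Appendix E. ∎

The table evaluates these formulas at $p=0.37$ and $\delta=0.9$, the point highlighted in [1]. Percentages are relative to the baseline welfare. The NSII percentages agree with those reported in [1].

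| Mechanism | Revenue | Revenue (%) | Gross welfare gain | Net welfare gain |
|---|---|---|---|---|
| NSII | 0.041 | 0.58% | 7.60% | 7.02% |
| Sticky | 0.133 | 1.87% | 7.60% | 5.73% |

Here the optimal coordinator earns about 3.2 times as much as under NSII, and the agents keep most of the gain. For small $\delta$, however, Proposition 1 shows that they are worse off with him than without him.

## VII. Conclusion

In the model of [1], the coordinator maximizes revenue by giving efficient advice and concealing ties. The same mechanism is optimal in two families of environments with many states, and the bound behind it is nearly tight for the weak signals of Section V.

We have not found the exact optimum when the bound is not tight. By Theorem 4, this already happens under discounting for binary symmetric signals with $L_0\notin\lambda\mathbb Z$. Finding the best trade-off between inefficiency and leakage in that case remains open.

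## Appendix

### A. Proof of Theorem 2

We have $q_t(+1)/q_t(-1)=(\bar p/p)^{S_t}$ and $\mathcal C_a=\{\mu:\mu(a)\ge\bar p\}$. Hence $q_t\in\mathcal C_a$ exactly when $aS_t\ge1$.

*Statement 1.* If $t$ is odd, then $S_t$ is odd, so $A_tS_t\ge1$ and $q_t\in\mathcal C_{A_t}$. By (2) and convexity, $\mu_t\in\mathcal C_{A_t}$.

If $t$ is even, then $A_{t-1}S_t\ge0$, so $A_t=A_{t-1}$ with certainty. The action carries no information, and $\mu_t=\mu_{t-1}\in\mathcal C_{A_t}$.

Thus $\ell_t=e_t=0$ for all $t$, and Theorem 1 gives $R=\bar R=R^*$. To evaluate $\bar R$, note that $v(q_t)-U(q_t)$ equals $\theta/2$ if $S_t=0$ and vanishes otherwise. So
$$\alpha_{t+1}-\alpha_t=\tfrac\theta2\,\mathbb P(S_t=0),\qquad\mathbb P(S_{2k}=0)=\tbinom{2k}{k}(p\bar p)^k.$$
Formula (6) follows from $\sum_{k\ge0}\binom{2k}{k}\zeta^k=(1-4\zeta)^{-1/2}$.

*Statement 2.* Under discounting, $\omega_t-\omega_{t+1}>0$ and $\omega_{t+1}>0$. By (3), revenue $\bar R$ forces $e_t=\ell_t=0$ for all $t$. The condition $e_t=0$ gives $A_tS_t\ge0$ almost surely, which determines $A_t$ when $S_t\ne0$.

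Ties occur only at even times. Suppose that $t$ is even and $\{A_t\ne A_{t-1}\}$ has positive probability. On this event, $A_{t-1}S_t\ge0$ and $A_tS_t\ge0$, so $S_t=0$. The event is determined by $A^t$, so by (2) the belief $\mu_t$ is uniform on it. The uniform belief lies in neither cascade set, which contradicts $\ell_t=0$.

*Statement 3.* The first fee is $\alpha_1-v(\mu_0)=0$. Every run starts at a time $\tau$ with $A_\tau S_\tau=1$, and hence with $q_\tau(A_\tau)=\bar p$. For $t\ge2$ we have $\mu_{t-1}\in\mathcal C_{A_{t-1}}$, so the fee (1) is
$$\mathbb E[u(W,A_t)-u(W,A_{t-1})\mid A^{t-1}]=\theta\,\mathbb P(A_t\ne A_{t-1}\mid A^{t-1}).\tag{7}$$

The run ends when the walk $A_\tau S_t$ first hits $-1$, so its length is even or infinite. It has length $2k$ when the walk goes from $1$ to $0$ in $2k-1$ steps, stays nonnegative, and then steps down. There are $C_k$ such paths, each with $k-1$ up-steps and $k+1$ down-steps. Given the history up to $\tau$, each has probability
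$$\bar p\cdot\bar p^{\,k-1}p^{k+1}+p\cdot p^{k-1}\bar p^{\,k+1}=(p\bar p)^k.$$
So the run has length $2k$ with probability $\pi_k$. Substituting the resulting hazard rate in (7) gives the fee.

*Statement 4.* By (7), the expected payments are unchanged. The first agent gets her best action for free. Let $t\ge2$ and $a=A_{t-1}$. Since $aS_{t-1}\ge0$, the report $a$ always brings the recommendation $a$ at no charge. It conveys no information and is equivalent to staying out.

An agent with signal $a$ who reports it and obeys gets the first-best action for free, so she has no profitable deviation.

An agent with signal $-a$ who stays out or misreports gets at most $\mathbb P(W=a\mid A^{t-1},Y_t)$, because $\mu_{t-1}\in\mathcal C_a$. Reporting truthfully and obeying gives exactly this amount, since each switch gains $\theta$ in expectation and costs $\theta$. Disobeying after a truthful report cannot improve her action and does not change her payment. ∎

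### B. Proof of Theorem 3

By Theorem 1, it suffices to show that $\mu_t\in\mathcal C_{A_t}$ for all $t\ge1$.

*Case 1.* Let $N_t(w)=k_w+\#\{s\le t:Y_s=w\}$, with $k_w=0$ for the uniform prior. Then $q_t(w)\propto\rho^{N_t(w)}$.

Fix a history $a^t$ of positive probability, and let $j=a_t$. Let $\tau\le t$ be its last switch, with $\tau=0$ if there is none. For the uniform prior, count time $1$ as a switch.

The state $j$ is the unique maximizer of $N_\tau$. This holds by assumption if $\tau=0$, and it is immediate at time $1$ under the uniform prior. At any other switch, one count has risen by one and displaced a previous maximizer, so it now exceeds all the others. Therefore
$$q_\tau(j)\ge\rho\,q_\tau(i)\qquad\text{for all }i\ne j.\tag{8}$$

For each sequence $y^\tau$ that generates $a^\tau$, let $E(y^\tau)$ be the set of continuations $(y_{\tau+1},\dots,y_t)$ along which $j$ remains a maximizer. Summing over these $y^\tau$,
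$$\mathbb P(W=w,A^t=a^t)=\sum_{y^\tau}\mathbb P(y^\tau)\,q_\tau(w)\,\mathbb P\big(E(y^\tau)\mid W=w\big).\tag{9}$$

Fix $i\ne j$ and draw the continuation from $Q(\cdot|i)$. Change each signal $i$ into $j$, independently, with probability $1-1/\rho$. The new signals are i.i.d. with law $Q(\cdot|j)$. The changes only raise $N(j)$ and lower $N(i)$, so they preserve membership in $E(y^\tau)$. Hence
$$\mathbb P(E(y^\tau)\mid W=j)\ge\mathbb P(E(y^\tau)\mid W=i).$$
With (8) and (9), this gives $\mu_t(j)\ge\rho\mu_t(i)$. Since $Q(y|i)\le\rho Q(y|j)$ for every $y$, we conclude that $\mu_t\in\mathcal C_j$.

*Case 2.* Let $t$ be odd, and let $j\in\mathcal W$ be the coordinatewise majority of $Y^t$. In each coordinate the majority leads by at least one. So for all $i$ and $y$,
$$\log\frac{q_t(j)}{q_t(i)}=\sum_{s\le t}\big(d(Y_s,i)-d(Y_s,j)\big)\ge d(i,j)\ge\log\frac{Q(y|i)}{Q(y|j)},$$
where the last step is the triangle inequality. Thus $A_t=j$ and $q_t\in\mathcal C_j$, and (2) gives $\mu_t\in\mathcal C_{A_t}$.

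Because $q_t\in\mathcal C_j$, the action $j$ is still optimal after the next signal. So $A_{t+1}=A_t$ with certainty, and $\mu_{t+1}=\mu_t\in\mathcal C_{A_{t+1}}$. ∎

### C. Proof of Theorem 4

Write
$$L_t=L_0+\sum_{s\le t}X(Y_s),\qquad Z_t=\mathbb E[W|Y^t]=\tanh(L_t/2),\qquad z_t=\mathbb E[W|A^t].$$
Since $\lambda>0$, the function $X$ takes both signs. We use three facts.

- $e_t=\mathbb E(A_tZ_t)^-$, where $b^-=\max(-b,0)$.
- If $az_t\ge\theta$, then $\mu_t\in\mathcal C_a$.
- If $|z_t|\le\theta$, then $\frac12\le v(\mu_t)\le\frac{1+\theta}2$. This follows from the previous fact and the convexity of $v$.

*Statement 1.* Choose $A_0$ with $A_0z_0\ge0$. At time $t$, put $a=A_{t-1}$ and proceed as follows.

- **Phase 1**, if $az_{t-1}<\theta$. With probability $s_t$, recommend $-a$ if $aZ_t<0$ and $a$ otherwise. With probability $1-s_t$, recommend $a$. Let $h(s)$ be the value of $a\,\mathbb E[W\mid A^{t-1},A_t=a]$ when the probability $s$ is used. We take $s_t$ to be the largest $s\in[0,1]$ with $h(s)\le\theta$.
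- **Phase 2**, if $az_{t-1}\ge\theta$. Recommend $-a$ if $aZ_{t-1}\le-\theta$, and $a$ otherwise.

This rule is simple, so Lemma 1 applies once we check that $s_t$ is well defined.

*Phase 2 is permanent.* Here $A_t$ is a function of $(A^{t-1},Y^{t-1})$, so $z_t=\mathbb E[Z_{t-1}|A^t]$. After a switch, $A_tz_t\ge\theta$. Without a switch, $az_t\ge az_{t-1}\ge\theta$, because $az_{t-1}$ is an average over the two outcomes and a switch gives $az_t\le-\theta$. So the next step is again in Phase 2, and Phase 2 steps contribute no leakage.

*Phase 1 keeps the public belief small.* We show by induction that $aZ_{t-1}\ge0$ at every Phase 1 step. This holds for $t=1$. Assume it at time $t$. Then $aZ_t\ge-\theta$.

Some signal has $aX>0$, so the event $A_t=a$ has positive probability for every $s$. Thus $h$ is continuous, with $h(0)=az_{t-1}<\theta$. It follows that $s_t$ exists, and that $h(s_t)=\theta$ if $s_t<1$. There are three outcomes.

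- A switch occurs. Then $0<A_tZ_t\le\theta$, so $0<A_tz_t\le\theta$.
- No switch occurs and $s_t=1$. Then $A_tZ_t\ge0$ and $0\le A_tz_t\le\theta$.
- No switch occurs and $s_t<1$. Then $A_tz_t=\theta$, and Phase 2 begins.

This completes the induction. It also shows that every Phase 1 step ends with $|z_t|\le\theta$ and $A_tZ_t\ge-\theta$.

*Inefficiency.* In Phase 1, $(A_tZ_t)^-\le\theta$. In Phase 2, $A_tZ_{t-1}\ge-\theta$, so
$$(A_tZ_t)^-\le\theta+\big(A_t(Z_t-Z_{t-1})\big)^-.$$
Given $(A^{t-1},Y^{t-1})$, the Phase 2 action is fixed. The increment $Z_t-Z_{t-1}$ has mean zero and mean absolute value
$$2q_{t-1}(+1)q_{t-1}(-1)\sum_y|Q(y|+1)-Q(y|-1)|\le\theta,$$
because each summand is at most $\theta\,(Q(y|+1)+Q(y|-1))$. The negative part therefore has mean at most $\theta/2$. Hence $e_t\le3\theta/2$.

*Leakage.* Let $F_t$ be the event that step $t$ is in Phase 1. It is determined by $A^{t-1}$, and $F_{t+1}\subseteq F_t$. On $F_t$,
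$$\mathbb E[u(W,A_t)|A^{t-1}]\ge\mathbb E[U(q_t)|A^{t-1}]-(1-s_t)\theta\ge v(\mu_{t-1})-(1-s_t)\theta.$$
The second inequality uses $\mathbb E[U(q_t)|A^{t-1}]=\mathbb E[v(q_{t-1})|A^{t-1}]$ and the convexity of $v$. Therefore
$$\ell_t\le\mathbb E\big[1_{F_t}(v(\mu_t)-v(\mu_{t-1}))\big]+\theta\,\mathbb E\big[1_{F_t}(1-s_t)\big].$$
Summed over $t\le T$, the first terms telescope along each path to at most $\theta/2$, by the third fact. The third outcome above gives $\mathbb E[1_{F_t}(1-s_t)]\le\mathbb P(F_t\setminus F_{t+1})$, so the second terms sum to at most $\theta$. Thus $\sum_t\ell_t\le3\theta/2$, and (4) proves statement 1.

*Statement 2, sufficiency.* Merge the signals that have the same value of $X$. This changes neither $q_t$ nor $v$. Since both rows of $Q$ sum to one, the result is a binary symmetric channel with $\rho=\exp(\lambda)$, possibly with erasures. Case 1 of Theorem 3 applies.

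*Statement 2, necessity.* Suppose $R^*=\bar R$. By (3), there is a sequence of equilibria along which $e_t\to0$ and $\ell_t\to0$ for each $t$. Pass to a subsequence on which every probability $\mathbb P(a^t|y^t)$ converges. The limit defines an action process that satisfies (2). The quantities $g_t$ and
$$\mathbb E\,v(\mu_t)=\sum_{a^t,y}\max_a\sum_w\mathbb P(w,a^t)Q(y|w)u(w,a)$$
are continuous in these probabilities. In the limit, then, $A_tL_t\ge0$ and $\mu_t\in\mathcal C_{A_t}$ almost surely for all $t\ge1$.

Let $\lambda_+=\max X$ and $\lambda_-=-\min X$. Take any $y$ with $X(y)>0$. Consider a signal sequence that first makes $L$ negative at some time $s\ge1$ and then repeats $y$ until $L$ is positive. It has positive probability, and it forces a switch from $-1$ to $+1$ at some time $t\ge2$ with $Y_t=y$.

At any upward switch with $t\ge2$ we have $L_{t-1}\le0$, so $L_t\le\lambda_+$. By (2), the public log-odds are at most $\lambda_+$. But $\mu_t\in\mathcal C_{+1}$ requires them to be at least $\lambda_-$. Hence $\lambda_+\ge\lambda_-$, and by symmetry $\lambda_+=\lambda_-=\lambda$.

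The inequalities are now equalities. So almost surely $L_{t-1}=0$ and $X(Y_t)=\lambda$ at every such switch. This gives $X(y)=\lambda$ whenever $X(y)>0$. Symmetrically, $X(y)=-\lambda$ whenever $X(y)<0$. Since $L_{t-1}=0$ occurs with positive probability, $L_0\in\lambda\mathbb Z$.

Finally, suppose $L_0=0$ and $X$ vanishes somewhere. Then $|L_1|\le\lambda$, and $L_1=0$ with positive probability. After an action that is taken with positive probability on $\{L_1=0\}$, the public log-odds lie strictly between $-\lambda$ and $\lambda$. This contradicts $\mu_1\in\mathcal C_{A_1}$. ∎

### D. Proof of Theorem 5

Delete duplicate actions, so that the functions $u(\cdot,a)$ are distinct. For a full-support prior $\mu$ and the channel $Q_\varepsilon$, let $\Delta_\varepsilon(\mu)$ be the infimum of $\sup_te_t+\sum_t\ell_t$ over simple rules. By Lemma 1 and (4), it suffices to prove that $\Delta_\varepsilon(\mu_0)\to0$.

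Whenever $e_t=0$, convexity and (2) give
$$\ell_t\le\mathbb E\,v(q_t)-\alpha_t=\alpha_{t+1}-\alpha_t.\tag{10}$$
Applied to the sticky rule, this shows that $\Delta_\varepsilon\le1$.

*The Gaussian limit.* Let $\xi_w=(\sqrt{\nu(y)}\,\gamma_w(y))_y\in\mathbb R^{\mathcal Y}$. Let $G_s=s\xi_W+\beta_s$, where $\beta$ is a standard Brownian motion independent of $W\sim\mu$. The posterior of $W$ given $G$ up to time $s$ is
$$\hat q_s(w)\propto\mu(w)\exp\big(\langle\xi_w,G_s\rangle-s|\xi_w|^2/2\big).$$

Given $W=i$, the variables $\log(1+\varepsilon\gamma_w(Y))$ are $O(\varepsilon)$. Up to $O(\varepsilon^3)$, their means are $\varepsilon^2(\langle\xi_w,\xi_i\rangle-|\xi_w|^2/2)$ and their covariances are $\varepsilon^2\langle\xi_w,\xi_{w'}\rangle$. Fix $0=s_0<\dots<s_N$, put $t_k=\lfloor s_k/\varepsilon^2\rfloor$, and let the priors $\mu^\varepsilon$ converge to $\mu$. The Lindeberg central limit theorem gives
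$$(W,q_{t_0},\dots,q_{t_N})\Rightarrow(W,\hat q_{s_0},\dots,\hat q_{s_N}).\tag{11}$$

For $s>0$, the optimal action at $\hat q_s$ is almost surely unique. Indeed, a tie between two actions makes a nontrivial linear combination of the distinct exponentials $\exp\langle\xi_w,G_s\rangle$ vanish. Such a combination is a nonzero analytic function of $G_s$, so its zero set is null.

The function $\hat\alpha(s)=\mathbb E\,U(\hat q_s)$ is continuous and nondecreasing. Since $G_s/s\to\xi_W$, it tends to $\hat\alpha(\infty):=\mathbb E\max_au(W,a)$.

*Step 1: if $\mu$ has full support and a unique optimal action, and $\mu^\varepsilon\to\mu$, then $\Delta_\varepsilon(\mu^\varepsilon)\to0$.*

Fix $\eta>0$. Choose the grid so that $\hat\alpha(s_{k+1})-\hat\alpha(s_k)\le\eta$ for $0\le k\le N$, where $s_{N+1}=t_{N+1}=\infty$. Let $\hat B_k$ be the optimal action at $\hat q_{s_k}$. Call a sequence $b_{0:k}$ *admissible* if $\mathbb P(\hat B_{0:k}=b_{0:k})>0$.

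Define $B_k$ recursively from $Y^{t_k}$. Take the first optimal action at $q_{t_k}$ if this keeps $B_{0:k}$ admissible, and a fixed admissible extension otherwise. By (11) and the almost sure uniqueness, the sequence of optimal actions is admissible with probability tending to one, and $(W,B_{0:N})\Rightarrow(W,\hat B_{0:N})$.

Recommend $B_k$ to the agents $t_k<t\le t_{k+1}$. This rule ignores the current report, so it is simple. For small $\varepsilon$ all blocks are nonempty, and throughout block $k$ the belief $\mu_t$ is the law of $W$ given $B_{0:k}$.

For each admissible $b_{0:k}$, this law converges to $\mathbb E[\hat q_{s_k}\mid\hat B_{0:k}=b_{0:k}]$, at which $b_k$ is strictly optimal. There are finitely many admissible sequences, and one signal moves a belief by $O(\varepsilon)$. So for small $\varepsilon$, each of these beliefs lies in $\mathcal C_{b_k}$, and $\ell_t=0$ for all $t$.

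In block $k$ we have $e_t\le\alpha_{t_{k+1}}-\mathbb E\,u(W,B_k)$, where $\alpha_\infty=\mathbb E\max_au(W,a)$. This bound converges to $\hat\alpha(s_{k+1})-\hat\alpha(s_k)\le\eta$. As $\eta$ was arbitrary, Step 1 follows.

*Step 2: an arbitrary full-support prior $\mu_0$.*

Fix $s>0$ and put $n=\lfloor s/\varepsilon^2\rfloor$. Use the sticky rule for the first $n$ agents. Then apply to the later reports a simple rule that nearly attains $\Delta_\varepsilon(q_n)$. The combined rule is simple.

For $t\le n$, we have $e_t=0$ and (10) applies. For $t>n$, the inefficiency is the average over $Y^n$ of the inefficiencies of the continuation rules. The leakage is at most the corresponding average, because conditioning also on $Y^n$ can only raise the expectation of the convex function $v$. Hence
$$\Delta_\varepsilon(\mu_0)\le\alpha_{n+1}-\alpha_1+\mathbb E\,\Delta_\varepsilon(q_n).$$

Along any sequence $\varepsilon\to0$, Skorokhod's representation theorem lets us assume that $q_n\to\hat q_s$ almost surely. The limit almost surely has full support and a unique optimal action. Step 1 and bounded convergence give $\mathbb E\,\Delta_\varepsilon(q_n)\to0$. Therefore
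$$\limsup_{\varepsilon\to0}\Delta_\varepsilon(\mu_0)\le\hat\alpha(s)-\hat\alpha(0).$$
Letting $s\to0$ finishes the proof. ∎

### E. Proof of Proposition 1

The Catalan generating function gives $x=\sum_{k\ge1}C_k\zeta^k$ and $\zeta=x/(1+x)^2$. Also $\sqrt{1-4\zeta}=(1-x)/(1+x)$, so (6) becomes $R^*=\theta x/(1-x)$.

Under NSII, call $\tau$ a *renewal* if it is publicly known that $A_\tau S_\tau=1$. Time $1$ is a renewal. Put $a=A_\tau$. Agent $\tau+1$ follows her signal and pays nothing.

With probability $2p\bar p$ her signal is $-a$. Then agent $\tau+2$ also follows her signal for free, and $\tau+2$ is a renewal.

Otherwise $aS_{\tau+1}=2$, and the public probability of state $a$ exceeds $\bar p$. It cannot fall before a switch, because it is a martingale and a switch lowers it to $p$. So NSII follows (5) and charges (7) up to the next switch, which is a renewal.

Of the $C_k$ paths counted in Appendix A, exactly $C_{k-1}$ begin with a down-step. So this branch ends with a switch at time $\tau+2k$ with probability $(C_k-C_{k-1})(p\bar p)^k$. Let
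$$\Phi=\sum_{k\ge1}(C_k-C_{k-1})\zeta^k=x-\zeta(1+x)=\frac{x^2}{1+x}.$$
The renewal equation is $R^N=\theta\Phi+(2\zeta+\Phi)R^N$. Since $1-2\zeta-\Phi=(1-x^3)/(1+x)^2$, we get
$$R^N=\frac{\theta x^2(1+x)}{1-x^3}.$$
Dividing by $R^*$ gives the stated ratio. It is below $2/3$ because $x+x^2<2$.

Under the sticky mechanism, agent 1 keeps $\bar p$ in expectation and agent $t\ge2$ keeps $\alpha_{t-1}$. Since $(1-\delta)\sum_t\delta^{t-1}\alpha_t=\bar p+R^*$, the net welfare multiplied by $1-\delta$ is $\bar p+\delta R^*$.

In the baseline of [1], indifferent agents follow their own signals. By [1, Appendix H], the corresponding quantity there is
$$\frac{\bar p(1-p\delta^2)}{1-2p\bar p\delta^2}=\bar p+\frac{\theta x}{1+x^2}.$$
The first quantity exceeds the second exactly when $\delta(1+x^2)>1-x$. ∎
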